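# STABILITY WITHOUT CONTINUITY IN RISK AVERSE STOCHASTIC BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak continuity results for stochastic bilevel programs assume that the jumps of the leader's outcome have probability zero. Optimal decisions in scenario models often violate this assumption. The present work dispenses with it for quadratic lower level problems with affinely parameterized linear term and right-hand side, a polyhedral leader's set and bounded outcomes. For a convex lower level, the optimistic approach and mean risk objectives with positive weight on the mean, a necessary and sufficient condition for continuity of the optimal value at an arbitrary measure is given. For convex lower levels and either approach, continuity at the finitely supported measures is shown to imply Lipschitz continuity in the Prokhorov metric if the risk functional is finite on $L^1$, and Hölder continuity of order $1/p$ if it is finite on $L^p$. This dichotomy fails for nonconvex lower levels. There, for optimistic problems with rational polynomial data on polytopes that are stable for every first stage cost, the worst risk neutral modulus of continuity is $1/\log\log(1/\varepsilon)$, up to a triply logarithmic factor.

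**Key words.** Stochastic bilevel programming, mean risk models, quantitative stability, discontinuous integrands

**AMS subject classifications.** 90C15, 90C31, 91A65

## 1. Introduction

In a stochastic bilevel program, a leader fixes a decision, a random vector is realized, and a follower who knows both returns an optimal solution of a lower level problem. The leader ranks the resulting random costs by a risk functional. In computations the distribution is estimated or replaced by finitely many scenarios, so one needs to know whether the optimal value depends continuously on it. The difficulty is that the leader's cost can jump wherever the follower is indifferent.

Building on [9], Claus [7] proved weak continuity of mean risk objectives for quadratic lower levels. His theorems require the discontinuities of the integrand to have probability zero at the decision in question, and his conclusions on optimal values concern continuous integrands. Later work on linear models treats random right-hand sides, where the integrand is Lipschitz continuous [5], and random lower level costs with a density [8]. The related Hölder estimates for gradients of convex functions in [6] also need a density. Sufficient conditions for general discontinuous integrands appear in [1]. The rates for integer recourse in [17], [20] use discrepancy distances, which need not be small when an atom is moved slightly. In [18], stability of optimistic problems is obtained by modifying the problem.

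The null set assumption excludes very simple cases. Let a seller post a price $x\in[0,1]$, let a buyer with valuation $z\in[0,1]$ minimize $(x-z)y$ over $y\in[0,1]$, and let the seller's cost be $-xy$. If $z$ takes finitely many positive values, every optimal price in the optimistic risk neutral model is one of them, so the objective function is discontinuous at every solution. The optimal value is nevertheless stable, because a small discount retains buyers whose valuations have moved. This argument is well known in mechanism design, where it is commonly attributed to Nisan; see [4], [15].

The present work shows that, for convex quadratic followers, such a small move of the leader is the only possible reason for stability. It also determines what rate stability entails. Under the assumptions of Section 2, the main results are as follows.

- For a convex lower level, the optimistic approach and positive weight on the mean, the optimal value is continuous at a measure **if and only if** some optimal decision has one direction that prevents jumps in almost all scenarios at once (Theorem 1). The null set assumption corresponds to the direction zero.
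- For a convex lower level and either approach, the optimal value is **either discontinuous at a finitely supported measure or globally Lipschitz continuous** in the Prokhorov metric (Theorem 2). This holds for risk functionals on $L^1$, and with exponent $1/p$ on $L^p$.
- If such an optimistic problem is stable for every first stage cost, each decision has a small correction that works for all distributions simultaneously (Theorem 3).
- For nonconvex lower levels with rational polynomial data on polytopes, stability of the optimistic problem for every first stage cost still implies a uniform rate. This rate can be doubly logarithmic (Theorems 4 and 5).

Theorem 2 uses the classical principle that continuous polyhedral mappings on convex sets are Lipschitz continuous ([16], [10, Section 3D]). The additional observation is that the constant for a scenario problem can be chosen independently of the number of scenarios and of their probabilities.

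Sections 2 and 3 introduce the model and the risk functionals. Section 4 contains the criterion and Section 5 the dichotomy. Section 6 treats nonconvex lower levels. Section 7 draws conclusions for approximate solutions, Wasserstein rates, linear followers and pricing.

## 2. Setting

Let $X\subseteq\mathbb R^n$ and $Z\subseteq\mathbb R^s$ be nonempty polyhedra, and equip $X\times Z$ with the sum of the Euclidean norms. As in [7], the follower's solution set is

$$C(x,z)=\operatorname{argmin}_y\{y^\top Dy+j(x,z)^\top y\mid Ay\le h(x,z)\},\tag{1}$$

where $D$ is symmetric. The mappings $j$ and $h$ are taken to be affine. The leader pays a first stage cost $c(x)$ and an outcome $F(x,y,z)$. Assume throughout that

- **(A1)** the feasible set in (1) is nonempty and bounded for every $(x,z)\in X\times Z$, and $F$ is bounded and Lipschitz continuous on the set of all feasible triples $(x,y,z)$, and
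- **(A2)** $c:X\to\mathbb R$ is Lipschitz continuous with constant $L_c$ and has bounded sublevel sets.

The optimistic and pessimistic integrands are

$$f_{\rm opt}(x,z)=\min_{y\in C(x,z)}F(x,y,z),\qquad f_{\rm pes}(x,z)=\max_{y\in C(x,z)}F(x,y,z).$$

The results are stated for a Borel function $f:X\times Z\to[-B,B]$ with one or both of the following properties.

- **(L)** $f$ is lower semicontinuous.
- **(P)** There are affine functions $\ell_k(x,z)=a_k^\top x+b_k^\top z+g_k$, $k=1,\dots,K$, and a constant $L$ such that $f$ is $L$-Lipschitz on every *cell*. A cell is a maximal subset of $X\times Z$ on which the vector $\operatorname{sg}(x,z)=(\operatorname{sign}\ell_k(x,z))_k\in\{-1,0,1\}^K$ is constant.

The functions defining $X$ and $Z$ are always included among the $\ell_k$.

**Lemma 1.** *The function $f_{\rm opt}$ satisfies (L), and $f_{\rm pes}$ is upper semicontinuous. If $D$ is positive semidefinite, both satisfy (P).*

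*Proof.* Hoffman's bound [14] states that the distance from a point to a nonempty polyhedron $\{u\mid Mu\le b\}$ is at most a constant, depending only on $M$, times the largest constraint violation. Hence the feasible set in (1) is Lipschitz continuous in the Hausdorff distance. By Berge's theorem, $C$ is upper semicontinuous with nonempty compact values. This gives the first assertion.

Call a set *semilinear* if it is a finite union of sets described by finitely many strict or weak linear inequalities. Projections and complements of semilinear sets are semilinear. For positive semidefinite $D$, the Karush–Kuhn–Tucker conditions show that the graph of $C$ is such a union, say of sets $G_1,\dots,G_J$.

The closure of a nonempty fiber $G_i(x,z)$ is obtained by weakening the strict inequalities. By Hoffman's bound, this fiber is Hausdorff Lipschitz on the projection of $G_i$ to $X\times Z$. Let the $\ell_k$ include all functions describing these projections. On each cell the same fibers are nonempty, so $C$ is Hausdorff Lipschitz there. This implies (P). ∎

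*Remark 1.* The proof of (P) only needs a semilinear graph. It therefore also covers two kinds of integer followers, provided they are always feasible: those restricted to a finite set, and those with $D=0$, constant $j$ and some variables restricted to finitely many integers. In both cases the feasible but nonoptimal triples form a projection of a semilinear set. Property (L) may fail for these models.

## 3. Mean risk objective functions

Fix $p\in[1,\infty)$ and a convex, nondecreasing, law-invariant functional $\rho:L^p\to\mathbb R$ on an atomless probability space. This is the class used in [7], [9]. The expectation, the expected excess and the Conditional Value-at-Risk belong to it with $p=1$. By law invariance, $\rho$ can be applied to random variables on any probability space. One implication below uses the following mean risk structure.

- **(M)** There is $\lambda>0$ such that $\rho-\lambda\mathbb E$ is nondecreasing.

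Let $\mathcal P(Z)$ be the set of Borel probability measures on $Z$. For a random vector $\xi$ with law $\mu$, put

$$Q(x,\mu)=c(x)+\rho(f(x,\xi)),\qquad \varphi(\mu)=\inf_{x\in X}Q(x,\mu),\qquad \psi(\mu)=\operatorname*{argmin}_{x\in X}Q(x,\mu).$$

Continuity on $\mathcal P(Z)$ always refers to weak convergence, which is metrized by the Prokhorov distance $\pi\le1$. Two standard facts will be used [12, Chapter 11]. By Strassen's theorem, $\pi(\mu,\nu)\le\varepsilon$ holds exactly if there are random vectors $\xi,\xi'$ with laws $\mu,\nu$ and $\mathbb P(\|\xi-\xi'\|>\varepsilon)\le\varepsilon$. By Skorokhod's theorem, a weakly convergent sequence can be realized by almost surely convergent random vectors.

**Lemma 2.** *There is a constant $L_\rho$ such that*

$$\rho(Y')-\rho(Y)\le L_\rho\|(Y'-Y)^+\|_p\qquad\text{whenever }|Y|,|Y'|\le B.\tag{2}$$

*Proof.* A finite, convex, nondecreasing functional on $L^p$ is norm continuous [19, Proposition 3.1]. Choose $r>0$ with $\rho(B+V)\le\rho(B)+1$ for $\|V\|_p\le r$, and set $L_\rho=(\rho(B)+1-\rho(-B))/r$.

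Let $V=(Y'-Y)^+$ and $t=\|V\|_p/r$. For $t=0$ and for $t>1$, monotonicity gives (2). Otherwise,

$$\rho(Y')\le\rho(Y+V)\le(1-t)\rho(Y)+t\rho(B+V/t)\le\rho(Y)+trL_\rho.\qquad∎$$

**Lemma 3.** *Assume (L). Let $x_k\to x$ in $X$, and let $\xi_k\to\xi$ almost surely, with laws $\nu_k$ and $\mu$.*

*(a) One has $\liminf_k Q(x_k,\nu_k)\ge Q(x,\mu)$. Consequently, $\psi$ has nonempty compact values, $\varphi$ is lower semicontinuous, and $\psi$ is upper semicontinuous at every continuity point of $\varphi$.*

*(b) If (M) holds and $Q(x_k,\nu_k)\to Q(x,\mu)$, then $f(x_k,\xi_k)\to f(x,\xi)$ in $L^1$.*

*Proof.* Put $Y_k=f(x_k,\xi_k)$ and $Y=f(x,\xi)$. By (L), $\min\{Y_k,Y\}\to Y$ almost surely, hence in $L^p$. Moreover,

$$\rho(Y_k)\ge\rho(\min\{Y_k,Y\})+\lambda\,\mathbb E(Y_k-Y)^+,$$

where $\lambda=0$ if (M) is not assumed. Continuity of $\rho$ yields (b) and the inequality in (a).

Fix $x_0\in X$. For every $\nu$, each $x$ with $Q(x,\nu)\le Q(x_0,\nu)$ lies in the compact set $\{c\le c(x_0)+\rho(B)-\rho(-B)\}$. The remaining assertions follow by passing to convergent subsequences. ∎

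## 4. Convex lower level problem: an exact criterion

Assume (P). The cones of feasible directions of $X$ and $Z$ are denoted by $T_X(x)$ and $T_Z(z)$.

**Definition.** A direction $d\in T_X(x)$ *protects* the scenario $z$ at $x$ if

$$\lim_{t\downarrow0}f(x+td,z+te)=f(x,z)\qquad\text{for all }e\in T_Z(z)\text{ with }\|e\|\le1.$$

The decision $x$ is *$\mu$-securable* if a single direction protects $\mu$-almost every scenario at $x$.

If $f$ is continuous at $(x,z)$, then $d=0$ protects $z$. In the introductory example, $d=-1$ protects all scenarios at every price $x>0$.

**Lemma 4.** *There is a constant $H$ with the following property. Let $S\subseteq\mathbb R^n$ be a nonempty polyhedron described by any finite number of inequalities whose left-hand sides are among the forms $\pm a_k^\top x$. If a point violates each of them by at most $\varepsilon\max_k\|b_k\|$, then its distance from $S$ is at most $H\varepsilon$.*

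*Proof.* Among the inequalities with the same left-hand side, keep only the strongest. The matrix of the remaining system is one of the finitely many row submatrices of $(\pm a_k^\top)_k$. Take the largest of their Hoffman constants and multiply it by $\max_k\|b_k\|$. ∎

Now assume (L) as well, and fix $x\in X$. For each cell $\sigma$, choose an $L$-Lipschitz extension $f_\sigma$ of $f|_\sigma$ to $X\times Z$. Let $r(z)>0$ be the minimum of $1$ and of the nonzero numbers among $|\ell_k(x,z)|/(1+\|a_k\|+\|b_k\|)$.

For $(d,e)\in T_X(x)\times T_Z(z)$, all points $(x+td,z+te)$ with $t>0$ and $t(\|d\|+\|e\|)\le r(z)$ lie in one cell $\sigma$. This cell is determined by $\operatorname{sg}(x,z)$ and the signs of the numbers $a_k^\top d+b_k^\top e$. The jump

$$\Delta(z;d,e):=\lim_{t\downarrow0}f(x+td,z+te)-f(x,z)=f_\sigma(x,z)-f(x,z)$$

is nonnegative and invariant under positive scaling of $(d,e)$. Furthermore,

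$$|f(x+d,z+e)-f(x,z)-\Delta(z;d,e)|\le L(\|d\|+\|e\|)\quad\text{if }\|d\|+\|e\|\le r(z).\tag{3}$$

The *type* of $z$ at $x$ consists of $\operatorname{sg}(x,z)$ and the set of cells $\sigma$ with $f_\sigma(x,z)=f(x,z)$. The types partition $Z$ into finitely many Borel sets. Scenarios of the same type have the same cone $T_Z(z)$ and the same zero set of $\Delta(z;\cdot,\cdot)$. In particular, the same directions protect them.

**Lemma 5.** *Assume (P) and (L). If no direction protects all scenarios of a set $Z_0\subseteq Z$ at $x$, then there are finitely many $z_i\in Z_0$ and $e_i\in T_Z(z_i)$ with $\|e_i\|\le1$ such that*

$$\max_i\Delta(z_i;d,e_i)>0\qquad\text{for every }d\in T_X(x).$$

*Proof.* The sets $W(z,e)=\{d\in T_X(x)\mid\Delta(z;d,e)=0\}$ are closed. Indeed, if $d$ is a limit of elements of $W(z,e)$, then (3) and (L) give

$$f(x+td,z+te)\le f(x,z)+Lt(\|d\|+\|e\|)$$

for small $t>0$.

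Suppose that the conclusion fails, so that any finitely many sets $W(z_i,e_i)$ with $z_i\in Z_0$ and $\|e_i\|\le1$ have a common element $d$. Their intersection contains every $d'$ such that $a_k^\top d'+b_k^\top e_i$ has the same sign as $a_k^\top d+b_k^\top e_i$ for all $i$ and $k$. Being closed, it also contains the closure of this set of vectors $d'$. Lemma 4, applied to that polyhedron and the point $0$, yields an element of norm at most $H$.

Thus the compact sets $W(z,e)\cap\{\|d\|\le H\}$ have the finite intersection property. A common element of all of them protects every scenario in $Z_0$, a contradiction. ∎

**Theorem 1.** *Assume (P) and (L), and let $\mu\in\mathcal P(Z)$. If some $x\in\psi(\mu)$ is $\mu$-securable, then $\varphi$ is continuous and $\psi$ is upper semicontinuous at $\mu$. Under (M), the existence of a $\mu$-securable solution is also necessary for continuity of $\varphi$ at $\mu$.*

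*Proof.* *Sufficiency.* Let $d$ protect almost every scenario at $x\in\psi(\mu)$. Realize $\nu_k\to\mu$ by $\xi_k\to\xi$, and choose $t_k\downarrow0$ with $\mathbb P(\|\xi_k-\xi\|>t_k)\to0$. By (3), $f(x+t_kd,\xi_k)\to f(x,\xi)$ in probability, hence in $L^p$. Therefore

$$\limsup_k\varphi(\nu_k)\le\lim_kQ(x+t_kd,\nu_k)=\varphi(\mu),$$

and Lemma 3(a) applies.

*Necessity.* Suppose that no solution is $\mu$-securable, and let $\xi$ have law $\mu$.

First fix one $x\in\psi(\mu)$. Apply Lemma 5 to the union of the types of positive probability, obtaining pairs $(z_i,e_i)$. For $\gamma>0$, let $S_i$ consist of the scenarios $z$ of the same type as $z_i$ for which $r(z)\ge2\gamma$ and all nonzero numbers $|f_\sigma(x,z)-f(x,z)|$ are at least $(2L+1)\gamma$. Fix $\gamma$ so small that every $S_i$ has positive probability. Define $E_i(z)=e_i$ on $S_i$ and $E_i(z)=0$ elsewhere. Then $z+tE_i(z)\in Z$ for $0<t\le\gamma$.

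Let $x'\in X$ with $\|x'-x\|\le\gamma$, and let $0<t\le\gamma$. For some $i$ one has $\Delta(z_i;(x'-x)/t,e_i)>0$. By (3), it follows that $f(x',z+te_i)\ge f(x,z)+\gamma$ for all $z\in S_i$. Hence

$$\max_i\|f(x',\xi+tE_i(\xi))-f(x,\xi)\|_1\ \ge\ m_x:=\gamma\min_i\mu(S_i)>0.\tag{4}$$

Next, these perturbations are combined into one that affects all solutions. By Lemma 3(b), the mapping $x\mapsto f(x,\xi)\in L^1$ is continuous on $\psi(\mu)$. For each solution $x$, choose an open ball $U_x$ around $x$, of radius at most the corresponding $\gamma$, such that

$$\|f(\bar x,\xi)-f(x,\xi)\|_1<m_x/2\qquad\text{for }\bar x\in U_x\cap\psi(\mu).\tag{5}$$

Finitely many of these balls cover $\psi(\mu)$. List all vector fields belonging to them as $E_1,\dots,E_J$. Let $\iota$ be uniform on $\{1,\dots,J\}$ and independent of $\xi$. For small $t>0$, let $\nu_t$ be the law of $\xi+tE_\iota(\xi)$. Then $\nu_t\to\mu$ as $t\downarrow0$.

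Assume that $\varphi$ is continuous at $\mu$. Choose $t_k\downarrow0$ and $x_k\in\psi(\nu_{t_k})$ converging to some $\bar x$. Lemma 3(a) gives $\bar x\in\psi(\mu)$. Lemma 3(b) and conditioning on $\iota$ give

$$f(x_k,\xi+t_kE_i(\xi))\to f(\bar x,\xi)\quad\text{in }L^1\text{ for every }i.$$

For a ball $U_x$ of the cover that contains $\bar x$, this contradicts (4) and (5). ∎

*Remark 2.* For compact $X$, Theorem 1 does not need bounded $f$. Property (P) then gives $|f(x,z)|\le\text{const}\,(1+\|z\|)$, which is the growth condition of [7] with exponent one. For $\mu$ with finite $p$-th moment, the theorem holds with continuity understood relative to every locally uniformly $\|\cdot\|^p$-integrating set containing $\mu$, as defined in [7]. Vitali's theorem supplies the $L^p$-convergence in the proofs of Lemma 3 and Theorem 1. The measures $\nu_t$ arise from bounded shifts, so together with $\mu$ they form such a set.

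## 5. Convex lower level problem: from continuity to Lipschitz continuity

Put

$$\Lambda=H+L(H+1),\qquad \kappa=(L_c+L_\rho)\Lambda+2BL_\rho.$$

The essential feature of the next lemma is that its constant does not depend on $N$.

**Lemma 6.** *Assume (P). Let $z_i,z_i'\in Z$ satisfy $\|z_i-z_i'\|\le\varepsilon$ for $i=1,\dots,N$, and put $z_i(\tau)=z_i+\tau(z_i'-z_i)$. Let $\Psi:X\times[-B,B]^N\to\mathbb R$ be bounded below, with*

$$|\Psi(x,v)-\Psi(x',v')|\le L_\Psi(\|x-x'\|+\|v-v'\|_\infty).$$

*If the function*

$$\Phi(\tau)=\inf_{x\in X}\Psi\big(x,f(x,z_1(\tau)),\dots,f(x,z_N(\tau))\big)$$

*is continuous on $[0,1]$, then $|\Phi(1)-\Phi(0)|\le L_\Psi\Lambda\varepsilon$.*

*Proof.* Call $(\operatorname{sg}(x,z_i(\tau)))_{i\le N}$ the pattern of $(x,\tau)$. The pairs with a given pattern form a convex set, so the times at which this pattern occurs form an interval. Remove from $(0,1)$ the endpoints of these finitely many intervals. On each remaining open interval, the set of occurring patterns is constant.

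Let $\tau,\tau'$ lie in one such interval, and let $x\in X$. The set $S$ of all $x'$ for which $(x',\tau')$ has the pattern of $(x,\tau)$ is nonempty and contained in $X$. Its closure is described by inequalities $\pm\ell_k(x',z_i(\tau'))\le0$, and $x$ violates each of them by at most $\|b_k\|\varepsilon|\tau-\tau'|$. Lemma 4 gives

$$\operatorname{dist}(x,S)\le H\varepsilon|\tau-\tau'|.$$

For $x'\in S$, property (P) yields

$$|f(x',z_i(\tau'))-f(x,z_i(\tau))|\le L(\|x'-x\|+\varepsilon|\tau-\tau'|)\qquad\text{for all }i.$$

Taking infima shows $\Phi(\tau')\le\Phi(\tau)+L_\Psi\Lambda\varepsilon|\tau-\tau'|$. So $\Phi$ has the asserted Lipschitz constant on each of the open intervals, and by continuity on $[0,1]$. ∎

The next theorem does not use (L). It therefore includes the pessimistic approach and the integer followers of Remark 1.

**Theorem 2.** *Assume (P). Let $\mu\in\mathcal P(Z)$ and $R\in(0,\infty]$, and suppose that $\varphi$ is continuous at every finitely supported measure at Prokhorov distance less than $R$ from $\mu$. Then, for $0<\varepsilon<R$ and all $Z$-valued random vectors $\xi,\xi'$ with laws $\mu,\nu$,*

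$$|\varphi(\mu)-\varphi(\nu)|\le(L_c+L_\rho)\Lambda\varepsilon+2BL_\rho\,\mathbb P(\|\xi-\xi'\|>\varepsilon)^{1/p}.\tag{6}$$

*In particular, either $\varphi$ is discontinuous at a finitely supported measure, or*

$$|\varphi(\mu)-\varphi(\nu)|\le\kappa\,\pi(\mu,\nu)^{1/p}\qquad\text{for all }\mu,\nu\in\mathcal P(Z).\tag{7}$$

*Proof.* Replace $\xi'$ by $\xi$ on the event $\{\|\xi-\xi'\|>\varepsilon\}$. By (2), this changes the objective function, uniformly in $x$, by at most the last term of (6). It thus suffices to treat the case $\|\xi-\xi'\|\le\varepsilon$.

The pair $(\xi,\xi')$ is now discretized in a way that respects the jumps of $f$. Fix $0<\eta<R-\varepsilon$. For each of the random variables $b_k^\top\xi$ and $b_k^\top\xi'$, partition the real line into finitely many points and open intervals, each open interval having probability at most $\eta$. Also partition $Z\times Z$ into finitely many Borel sets of diameter at most $\eta$ and a remainder of probability at most $\eta$. Take the common refinement of the resulting partitions of $Z\times Z$. In each piece of positive probability, select a point $(z_i,z_i')$ with $\|z_i-z_i'\|\le\varepsilon$. Let $(\xi_\eta,\xi'_\eta)$ be the selected point of the piece containing $(\xi,\xi')$.

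For fixed $x$, the signs of $\ell_k(x,\xi)$ and $\ell_k(x,\xi_\eta)$ can differ only if $b_k^\top\xi$ lies in an open interval of its partition that contains $-a_k^\top x-g_k$. There is at most one such interval. Hence

$$|f(x,\xi)-f(x,\xi_\eta)|\le L\eta$$

outside an event of probability at most $(K+1)\eta$. The same holds for $\xi'$. By (2), the optimal values for $\xi_\eta$ and $\xi_\eta'$ converge to $\varphi(\mu)$ and $\varphi(\nu)$ as $\eta\downarrow0$.

Let $\mu_\tau$ be the law of $(1-\tau)\xi_\eta+\tau\xi'_\eta$. It is finitely supported, depends continuously on $\tau$, and satisfies $\pi(\mu,\mu_\tau)\le\varepsilon+\eta<R$. So $\tau\mapsto\varphi(\mu_\tau)$ is continuous. Apply Lemma 6 with

$$\Psi(x,v)=c(x)+\rho\Big(\sum_iv_i\mathbf 1_{\Omega_i}\Big),$$

where $\Omega_i$ is the event that the $i$-th piece occurs. This gives $|\varphi(\mu_1)-\varphi(\mu_0)|\le(L_c+L_\rho)\Lambda\varepsilon$. Letting $\eta\downarrow0$ proves (6). Strassen's theorem with $R=\infty$ then gives (7). ∎

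Call $f$ *structurally stable* if, for $\rho=\mathbb E$ and every $c$ satisfying (A2), the function $\varphi$ is continuous at every finitely supported measure.

**Theorem 3.** *Under (P) and (L), the following statements are equivalent.*

*(a) $f$ is structurally stable.*

*(b) At every $x\in X$, some direction protects all $z\in Z$.*

*(c) For every $x\in X$ and $\varepsilon>0$, there is $x^\varepsilon\in X$ with $\|x^\varepsilon-x\|\le\Lambda\varepsilon$ and*

$$f(x^\varepsilon,z')\le f(x,z)+\Lambda\varepsilon\qquad\text{for all }z,z'\in Z\text{ with }\|z-z'\|\le\varepsilon.$$

*(d) Estimate (7) holds for all admissible $c$ and $\rho$.*

*Proof.* (a)⇒(b). Fix $x$ and a finitely supported $\mu$. By (3) and boundedness of $f$, each scenario $z$ satisfies

$$f(x',z')\ge f(x,z)-M_z(\|x'-x\|+\|z'-z\|)\quad\text{on }X\times Z,\tag{8}$$

where $M_z=\max\{L,2B/r(z)\}$. Hence $x$ is the unique risk neutral solution for $c=M\|\cdot-x\|$ with $M$ large. By Theorem 1, $x$ is $\mu$-securable. Choosing $\mu$ with one atom of each type proves (b).

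(b)⇒(c). Take finitely many pairs with $\|z_i-z_i'\|\le\varepsilon$, and consider Lemma 6 for

$$\Psi(x',v)=\max\Big\{\|x'-x\|,\ \max_i\,(v_i-f(x,z_i))\Big\}.$$

Then $\Phi(0)=0$. By (L) and coercivity in $x'$, the infimum is attained and $\Phi$ is lower semicontinuous.

For upper semicontinuity at $\tau$, let $\hat x$ be a minimizer and let $d$ protect all scenarios at $\hat x$. Put $t=\varepsilon|\tau'-\tau|$. Since $\|z_i(\tau')-z_i(\tau)\|\le t$, estimate (3) gives

$$f(\hat x+td,z_i(\tau'))\to f(\hat x,z_i(\tau))\qquad\text{as }\tau'\to\tau.$$

So $\Phi$ is continuous, and Lemma 6 yields $\Phi(1)\le\Lambda\varepsilon$. This means that the compact sets

$$\{x'\in X\mid\|x'-x\|\le\Lambda\varepsilon,\ f(x',z')\le f(x,z)+\Lambda\varepsilon\},\qquad\|z-z'\|\le\varepsilon,$$

have the finite intersection property. Let $x^\varepsilon$ be a common element of all of them.

(c)⇒(d). If $\pi(\mu,\nu)\le\varepsilon\le1$, then Strassen's theorem and (2) give

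$$Q(x^\varepsilon,\nu)\le Q(x,\mu)+\kappa\varepsilon^{1/p}\qquad\text{for every }x\in X.\tag{9}$$

Take infima and exchange $\mu$ and $\nu$.

The implication (d)⇒(a) is immediate. ∎

## 6. Nonconvex lower level problem

In this section, $X$ and $Z$ are polytopes and (L) holds, but (P) is not assumed. This covers $f_{\rm opt}$ for every symmetric $D$.

In the risk neutral case there is still an exact criterion, which uses randomized decisions in place of directions. For $\theta\in\mathcal P(X)$, put

$$f_\theta(z)=\int(c(x)+f(x,z))\,\theta(dx),$$

and let $f_\theta^*$ be the upper semicontinuous hull of $f_\theta$.

**Proposition 1.** *For $\rho=\mathbb E$, the upper semicontinuous hull of $\varphi$ is*

$$\varphi^*(\mu)=\inf_{\theta\in\mathcal P(X)}\int f_\theta^*\,d\mu.$$

*Hence $\varphi$ is continuous at $\mu$ exactly if this infimum equals $\varphi(\mu)$.*

*Proof.* Each mapping $\nu\mapsto\int f_\theta^*\,d\nu$ is an upper semicontinuous majorant of $\varphi$. This proves "$\le$".

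Since $\varphi$ is bounded and concave, the Hahn–Banach theorem shows that $\varphi^*$ is the infimum of the majorants of $\varphi$ of the form $\nu\mapsto\int g\,d\nu$ with continuous $g$. For such a $g$,

$$\sup_\nu\min_\theta\int(f_\theta-g)\,d\nu\le0.$$

The integral is affine in each measure and lower semicontinuous in $\theta$ on the compact set $\mathcal P(X)$. By Fan's minimax theorem [13], the supremum and the minimum can be exchanged. So some $\theta$ satisfies $f_\theta\le g$, and hence $f_\theta^*\le g$. This proves "$\ge$". The last assertion follows from Lemma 3(a). ∎

To obtain a rate, assume that

- **(S)** the graph of $f$ is semialgebraic and can be described by polynomials with rational coefficients.

By the Tarski–Seidenberg theorem, $f_{\rm opt}$ satisfies (S) if $F$ is a polynomial and all data are rational. Two known results are needed.

*Quantifier elimination* [2, Theorem 14.16]. Consider a formula with one free variable and two quantifier blocks of sizes $k_1,k_2$, whose integer polynomials have degree at most $d\ge2$ and coefficients of bit size at most $b$. It is equivalent to a quantifier-free formula whose integer polynomials have coefficients of bit size at most $b\,d^{O(k_1k_2)}$.

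*Nets* ([3], together with the finiteness of the Vapnik–Chervonenkis dimension [11, Chapter 5]). For every semialgebraic family of sets there is a constant $K_0$ with the following property. For every Borel probability measure and every $N\ge2$, with positive probability, $N$ independent samples meet all members of measure greater than $K_0\log N/N$.

**Theorem 4.** *Let $X,Z$ be polytopes, and let $f$ satisfy (L) and (S) and be structurally stable. For all admissible $c$ and $\rho$, there are $K_1,\varepsilon_0>0$ such that*

$$|\varphi(\mu)-\varphi(\nu)|\le K_1\left(\frac{\log\log\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{1/p}$$

*whenever $0<\varepsilon\le\varepsilon_0$ and $\pi(\mu,\nu)\le\varepsilon$.*

*Proof.* For $N\ge2$, call $\varepsilon>0$ *$N$-bad* if there are $x\in X$ and $N$ pairs $z_i,z_i'\in Z$ with $\|z_i-z_i'\|\le\varepsilon$ such that every $x'\in X$ with $\|x'-x\|\le1/N$ satisfies

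$$f(x',z_i')>f(x,z_i)+1/N\qquad\text{for some }i.$$

Let $\varepsilon_N$ be the infimum of the $N$-bad numbers, with $\inf\emptyset=\infty$.

*Step 1: $\varepsilon_N>0$.* Otherwise, compactness gives witnesses $(x^k,z_i^k,z_i'^k)$ converging to some $(x,z_i,z_i)$. Put $\eta=1/(2N)$. By (L), there is $r\in(0,\eta]$ such that

$$f(x',z')\ge f(x,z_i)-\frac{\eta}{2N}\qquad\text{if }\|x'-x\|\le r\text{ and }\|z'-z_i\|\le r.$$

Apply structural stability with $c=\frac{2B+1}{r}\|\cdot-x\|$ at the measure $\frac1N\sum_i\delta_{z_i}$. For large $k$, it yields $x'\in X$ with

$$\frac{2B+1}{r}\|x'-x\|+\frac1N\sum_i\big(f(x',z_i'^k)-f(x,z_i)\big)\le\frac{\eta}{2N}.$$

This forces $\|x'-x\|\le r$. The sum is at most $\eta/2$, and for large $k$ each summand is at least $-\eta/(2N)$. So each summand is at most $\eta$.

For large $k$, one also has $\|x^k-x\|\le\eta$ and $f(x,z_i)\le f(x^k,z_i^k)+\eta$. Thus $\|x'-x^k\|\le1/N$ and $f(x',z_i'^k)\le f(x^k,z_i^k)+1/N$ for all $i$. This contradicts the choice of the witnesses.

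*Step 2: a lower bound for $\varepsilon_N$.* By (S), the relation $f(x',z')>f(x,z)+u$ is expressed by one fixed quantifier-free formula in $(x,x',z,z',u)$. Therefore "$\varepsilon$ is $N$-bad" is a formula with an existential block of size $n+2sN$ and a universal block of size $n$. Its polynomials have bounded degree and coefficients of bit size $O(\log N)$.

If $\varepsilon_N$ is finite, it is a boundary point of the set defined by this formula. By quantifier elimination and Step 1, it is a positive root of a nonzero integer polynomial with coefficients of bit size $2^{O(N)}$. Cauchy's root bound gives

$$\varepsilon_N>2^{-2^{K_2N}}$$

for a constant $K_2$ independent of $N$.

*Step 3: arbitrary measures.* For small $\varepsilon$, put $N=\lfloor K_2^{-1}\log_2\log_2(1/\varepsilon)\rfloor$. Then $\varepsilon$ is not $N$-bad. As in the proof of Theorem 2, one may assume, at a cost of $2BL_\rho\varepsilon^{1/p}$, that $\mu,\nu$ are the laws of vectors $\xi,\xi'$ with $\|\xi-\xi'\|\le\varepsilon$.

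Let $x\in\psi(\mu)$. The sets

$$R_{x'}=\{(z,z')\mid f(x',z')>f(x,z)+1/N\}$$

belong to one semialgebraic family that does not depend on $x$ or $N$. Hence there are $N$ pairs, each at distance at most $\varepsilon$, that meet every $R_{x'}$ of probability greater than $K_0\log N/N$ under the law of $(\xi,\xi')$. Since $\varepsilon$ is not $N$-bad, there is $x'\in X$ with $\|x'-x\|\le1/N$ such that $R_{x'}$ contains none of these pairs. By (2),

$$Q(x',\nu)\le\varphi(\mu)+\frac{L_c+L_\rho}{N}+2BL_\rho\Big(\frac{K_0\log N}{N}\Big)^{1/p}.$$

Exchanging $\mu$ and $\nu$ completes the proof. ∎

The double logarithm is already needed for model (1).

**Theorem 5.** *There is an instance of (1) with rational data, negative semidefinite $D$, linear $F$, $X=[0,1]^3$ and $Z=[0,1]^2$ such that $f_{\rm opt}$ is structurally stable and the following holds. For $c=0$, $\rho=\mathbb E$ and arbitrarily small $\varepsilon>0$, there are finitely supported measures with $\pi(\mu,\nu)\le\varepsilon$ and*

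$$\varphi(\nu)-\varphi(\mu)\ge\frac1{1+\log_2\log_2(1/\varepsilon)}.$$

*Proof.* *Construction.* For $\alpha,\beta,\zeta\in[0,1]$, consider

$$\min_{y,v}\{\zeta y-\beta v+2y(1-y)\mid0\le v\le\alpha,\ v\le y\le1\}.\tag{10}$$

Since $\min\{\alpha,y\}\le\alpha y+y(1-y)$, the objective is at least $y(\zeta-\alpha\beta)+y(1-y)$. Equality holds at $(0,0)$ and at $(1,\alpha)$. So the optimal $y$ is $0$ if $\zeta>\alpha\beta$, is $1$ if $\zeta<\alpha\beta$, and is either of these in case of equality.

Let the follower minimize the sum of four copies of (10), with variables $(y_k,v_k)$ and with $(\alpha,\beta,\zeta)$ equal to

$$(x_1,x_3,z_1),\qquad(1,x_2,z_1),\qquad(x_1,x_3,z_2),\qquad(x_2,x_2,x_3).$$

Add a variable $w$ that has no lower level cost and is subject to

$$\max\{x_1,\ y_2-y_1,\ 1-y_3,\ 1-y_4\}\le w\le1.$$

This does not restrict the other variables. With $F=w$, assumption (A1) holds and

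$$f(x,z):=f_{\rm opt}(x,z)=\begin{cases}1&\text{if }x_1x_3<z_1<x_2,\ \text{ or }z_2>x_1x_3,\ \text{ or }x_3>x_2^2,\\ x_1&\text{otherwise.}\end{cases}$$

*Structural stability.* Fix $x$ and finitely many scenarios. By Lemma 3(a), it suffices to find points $x'=x'(\eta)\in X$ that tend to $x$ as $\eta\downarrow0$ and satisfy $f(x',\cdot)\le f(x,z)+\eta$ near each of these scenarios $z$. Only scenarios with $f(x,z)<1$ matter, so assume $x_1<1$ and $x_3\le x_2^2$.

If $x_2>0$, take

$$x'=\big(x_1+\eta,\ x_2-\eta^2,\ \min\{x_3+\eta,(x_2-\eta^2)^2\}\big).$$

If $x_2=0$, take $x'=(x_1+\eta,\eta,\eta^2)$. For small $\eta$, both choices give $x_1'x_3'>x_1x_3$ and $x_3'\le(x_2')^2$. Each relevant scenario then satisfies $z_2<x_1'x_3'$, and also $z_1<x_1'x_3'$ or $z_1>x_2'$. These inequalities are strict, so $f(x',\cdot)=x_1+\eta$ near $z$.

*Lower bound.* For $N\ge2$, let $\omega_i=2^{-2^i}$ for $i=0,\dots,N-1$, and put $\varepsilon=\omega_{N-1}$. Let $\mu$ be uniform on the points $(\omega_i,0)$ and $\nu$ uniform on the points $(\omega_i,\varepsilon)$. The decision $x=0$ shows that $\varphi(\mu)=0$.

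Suppose that $Q(x,\nu)<1/N$. Then no scenario has outcome $1$. Consequently $x_1<1/2$,

$$\varepsilon\le x_1x_3<x_3\le x_2^2\le x_2,$$

and no $\omega_i$ lies in the interval $(x_1x_3,x_2)$. Let $\omega_i$ be the largest of these points below $x_2$. If $i=0$, then $\omega_i=1/2>x_1x_3$. If $i\ge1$, then $\omega_i=\omega_{i-1}^2\ge x_2^2>x_1x_3$. Both cases are contradictory.

Thus $\varphi(\nu)\ge1/N$, where $N=1+\log_2\log_2(1/\varepsilon)$. ∎

*Remark 3.* For $p=1$, Theorems 4 and 5 differ by the factor $\log\log\log(1/\varepsilon)$. Whether this factor is needed is not settled here.

## 7. Implications

A solution of an approximate problem can be poor for the true distribution even when the optimal values are close. In the introductory example, the price $1$ is optimal for $\delta_1$ and earns nothing under $\delta_{1-\varepsilon}$. The correction from Theorem 3 repairs this without knowledge of the true distribution.

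**Corollary 1.** *Let $f$ satisfy (P) and (L) and be structurally stable. If $x\in\psi(\nu)$ and $0<\varepsilon\le1$, then*

$$Q(x^\varepsilon,\mu)\le\varphi(\mu)+2\kappa\varepsilon^{1/p}\qquad\text{for every }\mu\text{ with }\pi(\mu,\nu)\le\varepsilon.$$

*Proof.* Combine (9), with the measures exchanged, and (7). ∎

In the Wasserstein distance $W_1$, exactly three kinds of behavior occur.

**Corollary 2.** *Assume (P), (L) and $\rho=\mathbb E$. Exactly one of the following holds.*

*(i) Every $f(x,\cdot)$ is continuous, and $|\varphi(\mu)-\varphi(\nu)|\le L\,W_1(\mu,\nu)$ for every $c$.*

*(ii) For every $c$, the function $\varphi$ is Hölder continuous of order $1/2$ with respect to $W_1$. For some $c$, no larger exponent is valid, even locally.*

*(iii) For some $c$, the function $\varphi$ is discontinuous at a finitely supported measure.*

*Proof.* If $f(x,\cdot)$ is continuous, it is $L$-Lipschitz, because the cells divide every segment in $Z$ into finitely many intervals. This gives (i). If $f$ is not structurally stable, (iii) holds.

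In the remaining case, (6) and Markov's inequality with $\varepsilon=W_1(\mu,\nu)^{1/2}$ give the Hölder estimate. For sharpness, let $f(x,\cdot)$ be discontinuous at $z$. By (3), there is a unit vector $e\in T_Z(z)$ with $\Delta(z;0,e)>0$. The function $\Delta(z;\cdot,e)$ takes finitely many values and has a closed zero set. So there is $\gamma\in(0,1]$ with $\Delta(z;d,e)\ge\gamma$ for all $d\in T_X(x)$ with $\|d\|\le\gamma$.

Take $c=(M_z+1)\|\cdot-x\|$, $\mu=\delta_z$ and $\nu_t=(1-t)\delta_z+t\delta_{z+te}$. Then $W_1(\mu,\nu_t)=t^2$ and $\varphi(\mu)=f(x,z)$. For small $t$,

$$Q(x',\nu_t)\ge f(x,z)+\gamma t-M_zt^2\qquad\text{for all }x'\in X.$$

This follows from (8) if $\|x'-x\|\ge\gamma t$, and from (3) otherwise. Hence (ii) holds. The three cases exclude each other. ∎

For linear followers with fully random costs, stability can be read off the edges of the feasible polytope.

**Corollary 3.** *Let $f=f_{\rm opt}$, where the follower minimizes $(Gx+z)^\top y$ over a fixed polytope $Y\subseteq\mathbb R^m$ and $Z=\mathbb R^m$. Let $F=q(x)^\top y$ with bounded, Lipschitz continuous $q$. Then $f$ is structurally stable if and only if*

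- **(E)** *for every $x\in X$ there is $d\in T_X(x)$ such that $(Gd)^\top(y'-y)>0$ for all adjacent vertices $y,y'$ of $Y$ with $q(x)^\top(y'-y)>0$.*

*If (E) fails, then for some $c$ the risk neutral optimal value is discontinuous at a measure with at most $n+1$ atoms.*

*Proof.* Assume (E), and scale $d$ so that $(Gd)^\top(y'-y)>\|y'-y\|$ for the edges in question. Let $\|e\|\le1$. For small $t$, the set $C(x+td,z+te)$ is the face of $C(x,z)$ on which $(Gd+e)^\top y$ is minimal. Let $y'$ be a vertex of this face.

If $y'$ did not minimize $q(x)^\top y$ on $C(x,z)$, it would have an adjacent vertex $y\in C(x,z)$ with $q(x)^\top(y'-y)>0$. Then $(Gd+e)^\top(y'-y)>0$, contrary to the choice of $y'$. So $d$ protects every $z$, and Theorem 3 applies.

If (E) fails at $x$, Helly's theorem gives at most $n+1$ edges for which no common $d\in T_X(x)$ exists. For each of these edges $[y,y']$, choose $z$ with $C(x,z)=[y,y']$, and put $e=-(y'-y)/\|y'-y\|$. If $(Gd)^\top(y'-y)\le0$, then $C(x+td,z+te)=\{y'\}$ for small $t$, so $d$ does not protect $z$.

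Hence $x$ is not securable for the uniform measure on these scenarios. By (8), $x$ is the unique solution for a suitable $c$. Theorem 1 gives the discontinuity. ∎

Finally, consider pricing against a convex quadratic follower with random costs, demands and capacities.

**Corollary 4.** *Let $f=f_{\rm opt}$, where $D$ is positive semidefinite, $j(x,z)=Gx+j_0(z)$, $h$ does not depend on $x$, $F=-(Gx)^\top y$ and $0\in X$. Under (A1), all statements of Theorem 3 hold.*

*Proof.* Let $0<\eta<1$, $y\in C(x,z)$ and $y'\in C((1-\eta)x,z)$. Adding the two optimality inequalities gives $(Gx)^\top y'\ge(Gx)^\top y$. Hence

$$f_{\rm pes}((1-\eta)x,z)\le(1-\eta)f_{\rm opt}(x,z).$$

The function $f_{\rm pes}$ is upper semicontinuous and dominates $f_{\rm opt}$. For $\rho=\mathbb E$, it follows that

$$\limsup_{\nu\to\mu}\varphi(\nu)\le c((1-\eta)x)+(1-\eta)\int f_{\rm opt}(x,z)\,\mu(dz).$$

Take $x\in\psi(\mu)$ and let $\eta\downarrow0$. Together with Lemma 3(a), this proves structural stability. ∎

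*Remark 4.* The last proof is the discount argument mentioned in the introduction. Used quantitatively, it balances a loss of order $\eta$ against one of order $\varepsilon/\eta$ and gives the rate $\sqrt\varepsilon$. For $p=1$, Theorem 3 improves the order to $\varepsilon$. The constant involves the Hoffman bound $H$ and may be large.
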